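# Identifiability of isotropic Gaussian random fields from cluster sizes: analytic, Matérn and convex covariances

Claude

*Autonomous unpublished manuscript*

**Abstract:** A thresholded spatial image is often summarized by the sizes of its clusters, with their locations and shapes discarded. We ask whether this summary still determines the underlying model, for a standardized isotropic Gaussian random field on a square. For fields with twice continuously differentiable paths, we prove that the size distribution of the connected clusters at any one known threshold determines every spectral moment. It therefore distinguishes an analytic covariance function from that of every other such field, and it identifies the covariance within a class containing the finite Matérn mixtures with smoothness greater than two. The expected numbers of clusters below an arbitrarily small size already suffice. The same conclusions hold for the cluster intensities in the whole plane if the mean boundary length is also given. A strongly consistent estimator is obtained over compact classes of analytic covariances. For rough fields, with clusters linked at a positive distance, we show that the size distributions at all sufficiently low thresholds identify the covariance on the square among nonincreasing convex covariances.

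**Keywords and phrases:** Cluster size distribution, excursion set, identifiability, inverse problem, spatial statistics.

## 1. Introduction

The sizes of patches of vegetation and soil moisture are widely used in ecology and hydrology as evidence about the mechanisms that produce them; see, for example, Scanlon et al. (2007); Rodriguez-Iturbe et al. (2019); Staver et al. (2019). In a common model the patches are the connected regions where a random field exceeds a threshold, and the model is judged by how well it reproduces the observed sizes. Such a comparison is conclusive only if different fields give different size distributions.

Chen and Wang (2019) defined the distribution function $F$ of the cluster size on a square and showed how to estimate it from pixel images. They closed by asking how $F$ is related to the covariance function $C$ of a Gaussian field, with the aim of learning about the field from image data. The basic question here is whether $F$ determines $C$. If the locations of the pixels are kept, recovering $C$ is classical, because the probability that two points both exceed the threshold is increasing in their correlation (Van Vleck and Middleton (1966)). A list of areas, however, contains no distances, and no usable formula for $F$ is available.

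Earlier work has mostly treated the forward problem. Building on Nazarov and Sodin (2016), Beliaev and Wigman (2018) constructed the limiting distribution of the volumes of nodal domains and studied its support. Cheng and Ginos (2026) expressed the size distribution on a lattice as a sum over cluster shapes. Cheng, He and Shi (2026) obtained second-order expansions at high thresholds, whose coefficients involve the spectral moments of orders two and four. In the inverse direction, the mean area, perimeter and Euler characteristic of the excursion set are used for inference (Adler and Taylor (2007); Biermé et al. (2019)), but for a standardized isotropic Gaussian field they reveal only the second spectral moment. We know of no earlier result that identifies a covariance function in an infinite-dimensional class from cluster sizes.

In this paper we show that, for isotropic Gaussian fields with $C^2$ paths, the size distribution of the connected clusters at one known threshold determines all the spectral moments. If one of two such fields has an analytic covariance and their size distributions agree, then the two fields have the same law. We also obtain a version for the whole plane, where the mean boundary length must be supplied, and a consistent estimator over compact analytic classes. A separate argument, which needs a positive linking distance and a range of thresholds, identifies nonincreasing convex covariances such as the exponential one.

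The main proof does not compute $F$. It interpolates between two fields and follows the Laplace transform of the cluster sizes. The derivative is a sum over pairs of pixels of the difference of the two covariances, with weights that are nonnegative except for adjacent pixels. When the transform concentrates on small clusters, distant pairs are negligible, because a cluster of small area is very unlikely to be long. The first discrepancy between the covariances at the origin therefore cannot be cancelled.

Several tools are borrowed. The interpolation is that of Plackett (1954) and Slepian (1962). Related formulas for topological functionals are due to Beliaev, Muirhead and Rivera (2020) and Beliaev, McAuley and Muirhead (2023). The sign of the weights comes from the supermodularity of the number of components of a graph (Grimmett (2006), Chapter 3), combined with the ghost vertex of percolation theory (Aizenman and Barsky (1987)). For rough fields we use local uniqueness of the Laplace transform, as Simon (1999) did in inverse spectral theory.

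Definitions are collected in Section 2. Section 3 contains the main results: properties of small clusters in Section 3.1, identification and estimation at one threshold in Section 3.2, and rough fields in Section 3.3. Examples are given in Section 4 and concluding remarks in Section 5. The longer proofs are in the Appendix.

## 2. Preliminaries

Throughout, a *field* is a centered, stationary and isotropic Gaussian random field $y$ on $\mathbb R^2$ with continuous paths, unit variance and a nonconstant covariance function $C$. Thus
$$E\,y(s)y(s')=C(\|s-s'\|)=\int e^{i\xi\cdot(s-s')}\mu(d\xi),$$
where $\mu$ is a rotation invariant probability measure that is not concentrated at the origin. In particular $|C(r)|<1$ for $r>0$. The spectral moments are
$$\lambda_{2j}=\int \xi_1^{2j}\,\mu(d\xi)\in(0,\infty],\qquad j=1,2,\dots$$
We write $|B|$ for the area of $B$ and $\phi$ for the standard normal density. The letters $c$ and $K$ denote positive constants that may change from line to line.

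**Definition 2.1.** (Classes of fields). A field is *smooth* if its paths are almost surely twice continuously differentiable. A covariance is *analytic* if it is a convergent power series in $r^2$ near $0$. It is of *Matérn type* if it is real analytic on $(0,\infty)$ and, for small $r>0$, is a finite sum of terms $r^\alpha(\log r)^l g(r)$, where $\alpha\ge0$, $l\ge 0$ is an integer and $g$ is analytic at $0$.

A field with analytic covariance is smooth. A smooth field has $\lambda_4<\infty$, so that
$$C(r)=1-\lambda_2r^2/2+O(r^4).\tag{2.1}$$

For a positive integer $R$ let $D_R=[0,R]^2$, and let $D=D_1$. Fix a threshold $u\in\mathbb R$.

**Definition 2.2.** (Clusters). The *clusters* in $D_R$ are the connected components of $A=\{s\in D_R:y(s)>u\}$. For $\delta>0$, two points of $A$ belong to the same *$\delta$-cluster* if they are joined by a finite chain in $A$ with steps shorter than $\delta$.

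Chen and Wang (2019) develop their theory for $\delta$-clusters, and point out that applications use connected components. We use connected components except in Section 3.3.

**Definition 2.3.** (Size distribution). For Borel sets $I\subset(0,\infty)$ and $t\ge0$, define
$$\nu_R(I)=E\,\mathrm{card}\{\text{clusters }B\text{ in }D_R:|B|\in I\},\qquad L_R(t)=\int e^{-tx}\nu_R(dx).$$
Write $\nu=\nu_1$. If $N_x$ is the number of clusters in $D$ with area greater than $x$, the *cluster size distribution* is
$$F(x)=1-\frac{E N_x}{E N_0}=\frac{\nu((0,x])}{\nu((0,\infty))}.$$

Lemma 3.1 below shows that $\nu$ is finite for a smooth field. Since $\int x\,\nu(dx)=E|A|=P(y(0)>u)$, the function $F$ and the threshold together determine $\nu$:
$$\nu(dx)=\frac{P(y(0)>u)}{\int z\,dF(z)}\,dF(x).\tag{2.2}$$

**Definition 2.4.** (Whole plane). Let $B_0$ be the component of $\{s\in\mathbb R^2:y(s)>u\}$ containing the origin. The intensity per unit area of bounded clusters with size in $I$ is
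$$\nu_\infty(I)=E\big[\,|B_0|^{-1};\ y(0)>u,\ B_0\text{ bounded},\ |B_0|\in I\,\big].$$
Its Laplace transform is denoted by $L_\infty$.

**Definition 2.5.** (Grid clusters). Let $h=2^{-k}$ and $G_k=\{h,2h,\dots,R\}^2$. A site $s\in G_k$ is *open* if $y(s)>u$, and two sites are *adjacent* if their distance is $h$. A *grid cluster* is a connected component $B$ of the open sites. Its size is $|B|_k=h^2\,\mathrm{card}\,B$.

When two fields $y_0,y_1$ with covariances $C_0,C_1$ are compared, their other characteristics carry the superscripts $(0)$ and $(1)$.

## 3. Main results

### 3.1. Some properties of small clusters

We first relate the grid, the square and the whole plane.

**Lemma 3.1.** *Let $y$ be smooth.*

1. *Let $\psi$ be continuous on $[0,R^2]$ with $|\psi(x)|\le Kx$. Almost surely, the sum of $\psi(|B|_k)$ over grid clusters converges as $k\to\infty$ to the sum of $\psi(|B|)$ over clusters. Almost surely, the latter sum is continuous at $y$ as a functional on $C(D_R)$.*
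2. *The measure $\nu_R$ is finite, and $E\sum_B e^{-t|B|_k}\to L_R(t)$ for every $t\ge0$.*
3. *$|L_R(t)-R^2L_\infty(t)|\le KR$, where $K$ does not depend on $R$ or $t$.*

*Proof.* See Appendix A.2. □

The smallest clusters in a square typically sit in its corners, and they reveal $\lambda_2$.

**Theorem 3.1.** *For a smooth field, as $x\downarrow0$,*
$$\nu((0,x])\sim\frac{2\,\Gamma(3/4)^2}{\pi}\,\phi(u)\sqrt{\lambda_2x}.$$

*Proof.* See Appendix A.3. □

For the higher moments we need a combinatorial fact. Let $0<q<1$. For a configuration $\omega\in\{0,1\}^{G_k}$ of closed and open sites, put $S(\omega)=\sum_Bq^{\mathrm{card}\,B}$, summed over its clusters. For distinct sites $s,s'$, let $\omega^{ab}$ be $\omega$ with the states of $s,s'$ set to $a,b$, and define
$$\mathcal D_{s,s'}=S(\omega^{11})-S(\omega^{10})-S(\omega^{01})+S(\omega^{00}).$$
Let $T$ be the largest value of $q^{\mathrm{card}\,B}$ over the clusters of $\omega^{00}$ adjacent to both $s$ and $s'$, with $T=0$ if there are none. Let $I_s$ be the indicator that $s$ is adjacent to two different clusters of $\omega^{00}$.

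**Lemma 3.2.** *We always have $|\mathcal D_{s,s'}|\le4$. If $s$ and $s'$ are not adjacent, then*
$$(1-q)^2\,T\le\mathcal D_{s,s'}\le4(1-q+I_s)(1-q+I_{s'})\,T.$$

*Proof.* Mark the sites independently with probability $1-q$. Add one vertex, the ghost, to the graph of open sites, and join it to every marked open site. Then $S+1$ is the expected number of components of this graph.

Fix the marks and start from $\omega^{00}$. Let $\mathcal N_s$ be the set of components that $s$ would be joined to if it were opened. It has at most five elements. Opening $s$ changes the number of components by $1-\mathrm{card}\,\mathcal N_s$. If $s,s'$ are adjacent or $\mathcal N_s\cap\mathcal N_{s'}\neq\emptyset$, opening both changes it by $1-\mathrm{card}(\mathcal N_s\cup\mathcal N_{s'})$. Otherwise the two changes add. With $m=\mathrm{card}(\mathcal N_s\cap\mathcal N_{s'})$, the second difference is therefore $m-1$ for adjacent sites and $(m-1)_+$ for nonadjacent sites. This gives the first assertion.

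If $s$ and $s'$ are marked and some cluster adjacent to both has no mark, then $m\ge2$. This gives the lower bound. Next, $(m-1)_+$ is at most the number of unmarked clusters adjacent to both sites, whose expectation is at most $4T$. It vanishes unless $s$ is marked or $I_s=1$, and likewise for $s'$. The marks of $s$ and $s'$ are independent of each other and of the remaining marks, so the upper bound follows. □

The next theorem is the central estimate. It assumes nothing about the sign of $C_1-C_0$ away from the origin.

**Theorem 3.2.** *Let $y_0,y_1$ be smooth fields with the same $\lambda_2$. Suppose that $\Delta=C_1-C_0$ is not identically zero and is nonnegative on $[0,\epsilon]$ for some $\epsilon>0$. Then there is $c>0$, and for every positive integer $n$ there are $K_n$ and $t_n$, such that for all $t\ge t_n$ and all $R$,*
$$L^{(1)}_R(t)-L^{(0)}_R(t)\ \ge\ cR^2\,t\min_{t^{-1/2}\le r\le2t^{-1/2}}\Delta(r)\ -\ K_nR^4t^{-n}.\tag{3.1}$$

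*Proof.* See Appendix A.4. □

### 3.2. Identification at one threshold and estimation

We are now ready for the main theorem.

**Theorem 3.3.** *Let $y_0,y_1$ be smooth fields, thresholded at the same level $u\in\mathbb R$. Suppose that one of the following holds:*

- *(a) $F^{(0)}=F^{(1)}$;*
- *(b) $\nu^{(0)}=\nu^{(1)}$ on some interval $(0,x_0)$;*
- *(c) $\nu_\infty^{(0)}=\nu_\infty^{(1)}$ on some interval $(0,x_0)$, and $\lambda_2^{(0)}=\lambda_2^{(1)}$.*

*Then $\lambda^{(0)}_{2j}=\lambda^{(1)}_{2j}$ for every $j$, whether finite or infinite. Moreover, $C_0=C_1$ on $[0,\infty)$ if at least one of the two covariances is analytic, or if both are of Matérn type.*

*Proof.* By (2.2), (a) implies (b). Under (b), Theorem 3.1 gives $\lambda_2^{(0)}=\lambda_2^{(1)}$, so this equality holds in every case. Let $\Delta=C_1-C_0$. We claim that there are no $a,\beta,\epsilon>0$ for which
$$|\Delta(r)|\ge ar^\beta,\qquad0<r\le\epsilon.\tag{3.2}$$

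Suppose that (3.2) holds. Then $\Delta$ has constant sign on $(0,\epsilon]$, and after exchanging the fields if necessary it is positive. Under (b), $|L_1^{(1)}(t)-L_1^{(0)}(t)|\le Ke^{-tx_0}$. Hence (3.1) with $R=1$ gives
$$ca\,t^{1-\beta/2}\le K_nt^{-n}+Ke^{-tx_0},$$
which fails for large $t$ if $n>\beta$. Under (c), divide (3.1) by $R^2$ and use Lemma 3.1(3) to obtain
$$ca\,t^{1-\beta/2}\le K_nR^2t^{-n}+K/R+Ke^{-tx_0}.$$
This fails for large $t$ if $R=\lceil t^\beta\rceil$ and $n>3\beta$. The claim follows.

Suppose now that $j$ is the first index with $\lambda^{(0)}_{2j}\ne\lambda^{(1)}_{2j}$. One of these two moments is finite, so the lower moments are finite and equal. Let $P_j$ be the Taylor polynomial of the cosine of degree $2j-2$. The function $(-1)^j(\cos z-P_j(z))$ lies between $0$ and $z^{2j}/(2j)!$, and is asymptotic to the latter at $0$. By dominated convergence or Fatou's lemma, each field satisfies
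$$\lim_{r\downarrow0}\frac{(-1)^j}{r^{2j}}\Big(C(r)-\int P_j(r\xi_1)\,\mu(d\xi)\Big)=\frac{\lambda_{2j}}{(2j)!}.$$
The subtracted integrals are the same for the two fields. Thus $|\Delta(r)|/r^{2j}$ has a positive, possibly infinite, limit. This gives (3.2), a contradiction.

If $C_0$ is analytic, the law of $\xi_1$ under $\mu^{(0)}$ has a characteristic function analytic at $0$, and so is determined by its moments. The odd moments vanish for both fields. Hence $\xi_1$ has the same law under $\mu^{(1)}$, and $C_0=C_1$.

Finally let both covariances be of Matérn type. In $\Delta$, combine the terms with the same power of the logarithm and with exponents differing by integers, and discard those that vanish identically. If a term remains, then $\Delta(r)\sim ar^\beta(\log r)^l$ for some $a\neq0$, $\beta$ and $l\ge0$, which again gives (3.2). So $\Delta$ vanishes near $0$, and hence on $(0,\infty)$ by analyticity. □

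**Remark 1.** By Rice's formula, the mean length of $\{y=u\}$ per unit area is $\frac12\sqrt{\lambda_2}\,e^{-u^2/2}$. The second condition in (c) therefore says that the mean boundary lengths agree.

Identifiability leads to a nonparametric estimator. For $a,b>0$, let $\Theta$ be the class of analytic covariances whose spectral measures satisfy $\int e^{a\|\xi\|}\mu(d\xi)\le b$ and $\lambda_2\ge a$. Suppose that $n$ independent copies of a field on $D$ are thresholded at a known level $u$ on the grid $G_{k_n}$, and that only the sizes of the grid clusters are recorded. Define
$$\hat m_{j,n}=\frac1n\sum_B|B|_{k_n}^{\,j},\qquad m_j(C)=\int x^j\,\nu(dx),\qquad j\ge1,$$
where the sum runs over the clusters of all $n$ images.

**Theorem 3.4.** *Suppose that the true covariance $C_*$ belongs to $\Theta$ and that $k_n\to\infty$ at any deterministic rate. Then $\sum_j2^{-j}|\hat m_{j,n}-m_j(C)|$ attains its minimum over $\Theta$. Almost surely, every sequence of minimizers converges to $C_*$ uniformly on bounded intervals.*

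*Proof.* The class $\Theta$ is compact under weak convergence of spectral measures, which is equivalent to locally uniform convergence of covariances. Since $\lambda_2$ is bounded on $\Theta$, Kolmogorov's criterion shows that this convergence implies convergence in law in $C(D)$. The functional $\sum_B|B|^j$ is bounded by $1$, so $m_j$ is continuous on $\Theta$ by Lemma 3.1(1). Hence the minimum is attained.

The numbers $m_j(C)$ are the moments of the measure $x\,\nu(dx)$ on $[0,1]$, so they determine $\nu$. By Theorem 3.3 the map $C\mapsto(m_j(C))_j$ is injective on $\Theta$, and by compactness its inverse is continuous.

Lemma 3.1(1) gives $E\hat m_{j,n}\to m_j(C_*)$. By Hoeffding's inequality and the Borel–Cantelli lemma, $\hat m_{j,n}\to m_j(C_*)$ almost surely for every $j$. The criterion therefore tends to zero at $C_*$, and hence at any minimizers $\hat C_n$. Thus $m_j(\hat C_n)\to m_j(C_*)$ for every $j$, and $\hat C_n\to C_*$. □

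### 3.3. Rough Gaussian random fields

Without smoothness the number of connected components may be infinite, so we now use $\delta$-clusters in $D$ for a fixed $\delta\in(0,1)$. Different $\delta$-clusters are at least $\delta$ apart, and their number is bounded by a constant. Their size distribution $F_{u,\delta}$, which is the one studied by Chen and Wang (2019), is therefore defined for every field, and (2.2) remains valid.

**Theorem 3.5.** *Let $y_0,y_1$ be fields, not necessarily smooth, whose covariances are nonincreasing on $[0,\sqrt2]$. Suppose that, for some $u_0$, $F^{(0)}_{u,\delta}=F^{(1)}_{u,\delta}$ for all $u\le u_0$.*

1. *$C_0=C_1$ in a neighborhood of $0$. In particular, $C_0=C_1$ everywhere if both are real analytic on $(0,\infty)$.*
2. *If both covariances are convex on $[0,\sqrt2]$, then they agree on $[0,\sqrt2]$, so the two fields have the same law on $D$.*

*Proof.* See Appendix A.5. □

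**Remark 2.** Suppose that both fields have spectral densities bounded below by $c(1+\|\xi\|)^{-K}$, as Matérn fields do. Then agreement on any open interval of thresholds suffices. Indeed, a smooth compactly supported function equal to $1$ on $D$ belongs to the Cameron–Martin space. Hence there is a centered Gaussian variable $X$ such that
$$E\,\Psi(y-u)=E\big[\Psi(y)\exp(-uX-u^2EX^2/2)\big]$$
for every bounded measurable functional $\Psi$ on $C(D)$. The right side is entire in $u$, so agreement of the size measures extends to all thresholds.

## 4. Examples

Chen and Wang (2019) simulated fields with the covariances $e^{-r^2}$, $\sin(r)/r$ and $e^{-10r}$. The first two are analytic. By Theorem 3.3, neither shares its size distribution of connected clusters, at any threshold, with another smooth field. The third is convex and decreasing. By Theorem 3.5, its $\delta$-cluster distributions at low thresholds identify it on $[0,\sqrt2]$ among nonincreasing convex covariances. This class also contains the spherical model, which is not analytic on $(0,\infty)$.

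The covariances $e^{-r^2/6}$ and $\sin(r)/r$ both have $\lambda_2=1/3$. Their excursion sets therefore have the same mean area, boundary length and Euler characteristic at every threshold. Their fourth spectral moments are $1/3$ and $1/5$, so their cluster size distributions differ at every threshold. Theorem 3.3 gives the same conclusion however late the first difference between the moments occurs.

Finite mixtures of Matérn covariances with smoothness parameters greater than $2$ are of Matérn type and define smooth fields. Within this family one threshold identifies the covariance, even when the number of terms is unknown.

## 5. Concluding remarks

We have shown that the cluster size distribution at one threshold determines the spectral moments of a smooth isotropic Gaussian field. Whenever those moments determine the spectrum, it determines the law of the field. For analytic covariances, reducing an image to a list of areas thus causes no loss of identifiability.

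Several questions remain. We have not shown that one threshold identifies every smooth covariance: the proof does not exclude a difference $C_1-C_0$ that vanishes to infinite order at the origin or has zeros accumulating there. We do not know whether the condition on $\lambda_2$ can be removed in the whole plane, or whether one threshold suffices for rough fields. Theorem 3.4 gives no rate of convergence, and we expect the recovery of long-range correlations to be severely ill-conditioned.

## Appendix A: Proofs of Lemmas and Theorems

### A.1. Auxiliary lemmas

Let $y_0,y_1$ be independent smooth fields, and let $y=y_\theta=\sqrt{1-\theta}\,y_0+\sqrt\theta\,y_1$. The constants below are uniform in $\theta\in[0,1]$. Statements about a single field follow by taking $\theta=0$.

**Lemma A.1.** *Fix $n$ and $\rho>0$. The smallest eigenvalue of the covariance matrix of $(y(z_j),\nabla y(z_j))_{j\le n}$ is bounded away from zero over all $z_1,\dots,z_n$ at mutual distances at least $\rho$.*

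*Proof.* Remove from the spectral measure any atom at the origin. This can only decrease the covariance matrix, and the support of the remaining measure contains a circle of some radius $a>0$.

For fixed distinct points, degeneracy would give real coefficients, not all zero, such that
$$\sum_j(\alpha_j+i\beta_j\cdot\xi)\,e^{i\xi\cdot z_j}=0$$
on this circle. Rotate the axes so that the second coordinates $z_{j,2}$ are distinct. By analytic continuation in the angle, the identity also holds at $\xi=a(\cosh v,-i\sinh v)$ for real $v$. There the $j$th exponential has modulus $\exp(az_{j,2}\sinh v)$. If $(\alpha_j,\beta_j)\ne0$, its coefficient has modulus between $c$ and $Ke^v$ for large $v$. So a single term dominates as $v\to\infty$, a contradiction.

For uniformity, take any sequence of configurations and values of $\theta$. Along a subsequence, $\theta$ converges and each $z_i-z_j$ either converges or tends to infinity. With the atom removed, the covariance is a mixture of the Bessel functions $J_0(a\|s\|)$, $a>0$. By dominated convergence, it and its derivatives of order at most two vanish at infinity. The limiting matrix is thus block diagonal, and its blocks are nondegenerate by the first part. □

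Let $U$ be a union of a fixed number of closed discs of radius $2$, and put
$$M=1+\sup_U\big(|y|+\|\nabla y\|+\|\nabla^2y\|\big).$$
By Fernique's theorem and stationarity, each moment of $M$ is bounded independently of the centers of the discs. Conditioning on values of Gaussian variables is always understood through Gaussian regression.

**Lemma A.2.** *Let $V_1,\dots,V_n$ be values or first partial derivatives of $y$, with covariance matrix at least $\kappa I$ for some $\kappa>0$. Let $v_i\in\{0,u\}$ and $0\le l\le n$. Let $p$ be the density of $(V_i)_{i\le l}$ at $(v_i)_{i\le l}$, with $p=1$ if $l=0$. For all $\eta_i>0$,*
$$p\cdot P\big(|V_i-v_i|\le\eta_iM\text{ for }i>l\ \big|\ V_i=v_i\text{ for }i\le l\big)\le K\prod_{i>l}\eta_i.$$
*The constant depends on the points only through $n$ and $\kappa$, and not on the centers of the discs.*

*Proof.* Coordinates with $\eta_i$ above a fixed small constant $\eta_0$ can be deleted at the cost of enlarging $K$. Write $y=\tilde y+\sum_iV_ig_i$, with $\tilde y$ independent of $V$. The functions $g_i$ have bounded $C^2$ norms. Let $\tilde M$ be defined from $\tilde y$ as $M$ is from $y$. Then $|M-\tilde M|\le K\|V\|$, so $\tilde M$ has bounded moments. On the event considered, $\|V\|\le\|v\|+\sqrt n\,\eta_0M$, and hence $M\le K\tilde M$ if $\eta_0$ is small. Condition on $\tilde y$ and use the boundedness of the density of $V$. The left side is at most $K\,E\tilde M^{n-l}\prod_{i>l}\eta_i$. □

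Call the direction $i$ *free* at $s\in G_k$ if both $s\pm he_i$ belong to $G_k$, and let $d(s)$ be the number of free directions. Summing over each coordinate separately gives
$$\sum_{s\in G_k}h^{d(s)}\le(R+2)^2.\tag{A.1}$$

**Lemma A.3.** *Let $2h\le\eta\le1/4$. Let $p$ belong to a grid cluster $B$ with $|B|_k<\eta^2/4$, and suppose that $Q=p+[-\eta,\eta]^2\subset U$. Then $0<y(p)-u\le2M\eta$. If $p$ is at least $2\eta$ from $\partial D_R$, then also $\max_i|\partial_iy(p)|\le5M\eta$.*

*Proof.* If $y(p)-u>2M\eta$, then all sites of $G_k\cap Q$ belong to $B$. There are at least $(\eta/h)^2$ of them, a contradiction.

Suppose that $g=\max_i|\partial_iy(p)|>5M\eta$, say $\partial_1y(p)=g$. On $Q$ we have $\partial_1y\ge0.7g$ and $|\partial_2y|\le1.3g$. Hence $y\ge y(p)$ on the cone $\{z\in Q:z_1-p_1\ge2|z_2-p_2|\}$. Its sites are connected to $p$, and there are at least $\sum_{j\le\eta/h}j\ge(\eta/h)^2/4$ of them. This is again a contradiction. □

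### A.2. Proof of Lemma 3.1

*Proof.* (1) Bulinskaya's lemma states that a $C^1$ random map into a space of higher dimension, with bounded one-point densities, almost surely misses a given point (Azaïs and Wschebor (2009), Proposition 6.11). Therefore, almost surely, $u$ is a regular value of $y$ and of its restrictions to the sides of $D_R$, and $y\ne u$ at the corners. By the implicit function theorem and compactness, there are finitely many clusters $B^1,\dots,B^m$. Their closures are disjoint, their union with the null set $\{y=u\}$ is $\{y\ge u\}$, and every point of that null set lies in one of the closures.

Choose neighborhoods of these closures at positive mutual distances. For large $k$, each grid cluster lies in one neighborhood, and the total size of the open sites in the $i$th neighborhood tends to $|B^i|$. Any compact subset of $B^i$ lies in a compact connected subset, on which $y-u$ is bounded away from zero. Its sites therefore belong to a single grid cluster for large $k$. Exhausting $B^i$ by finite unions of squares, we see that one grid cluster has size tending to $|B^i|$, while the others in that neighborhood have total size tending to zero. This proves the convergence. The same argument applies to the clusters of continuous functions converging uniformly to $y$, and proves the continuity.

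(2) Let $U$ cover the $1$-neighborhood of $D_R$. The highest site $p$ of a grid cluster is at least as high as its neighbors, so $|\partial_iy(p)|\le Mh$ in every free direction. By Lemmas A.2 and A.3 and (A.1), for $2h\le\eta\le1/4$,
$$E\,\mathrm{card}\{B:|B|_k<\eta^2/4\}\le K\sum_p\eta\,h^{d(p)}\le K\eta,$$
where $K$ may depend on $R$. For continuous $\psi$ vanishing near $0$, the sums in (1) are uniformly bounded, so their expectations converge. It follows that $\nu_R((0,\eta^2/4))\le K\eta$, and hence that $\nu_R$ is finite. Cutting off $e^{-tx}$ near $x=0$ and letting $\eta\to0$ proves (2).

(3) By stationarity,
$$R^2L_\infty(t)=E\sum_Be^{-t|B|}\,\frac{|B\cap D_R|}{|B|},$$
summed over the bounded components in the plane. The components that avoid $\partial D_R$ contribute equally to this sum and to the sum defining $L_R(t)$. In either sum the other terms lie in $[0,1]$, and their number is at most one plus the number of zeros of $y-u$ on $\partial D_R$. By Rice's formula, the mean number of these zeros is at most $4R\sqrt{\lambda_2}/\pi$. □

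### A.3. Proof of Theorem 3.1

*Proof.* Let $U\supset D$. For a point $p$ of a cluster $B$, put
$$\sigma=\frac{y(p)-u}{4(1+|u|)M}\le\frac14.$$
The set $D\cap(p+[-\sigma,\sigma]^2)$ lies in $B$. Thus $|B|\le x$ implies
$$y(p)-u\le KM\sqrt x.\tag{A.2}$$

Suppose that $B$ contains no corner, and let $p$ maximize $y$ on $B$. Some partial derivative vanishes at $p$, say $\partial_1y(p)=0$. Then $B$ contains $D\cap(p+[-\sqrt\sigma,\sqrt\sigma]\times[-\sigma,\sigma])$, which has area at least $\sigma^{3/2}$. So $|B|\le x$ implies $y(p)-u\le KMx^{2/3}$.

For large $k$, the maximizers of different such clusters have different nearest sites $p'\in G_k$. These satisfy $|y(p')-u|\le KM(x^{2/3}+h)$, and $|\partial_iy(p')|\le2Mh$ in every free direction. By Fatou's lemma, Lemma A.2 and (A.1), the expected number of clusters of area at most $x$ containing no corner is $O(x^{2/3})$.

By (A.2) and Lemma A.2, the probability that two corners both lie in clusters of area at most $x$ is $O(x)$. Let $B^*$ be the cluster in $D$ containing the origin, taken to be empty if $y(0)\le u$. By symmetry,
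$$\nu((0,x])=4P(0<|B^*|\le x)+O(x^{2/3}).$$

Write $y(s)=\tilde y(s)+y(0)C(\|s\|)$. Then $\tilde y$ is independent of $y(0)$, and $g=\nabla\tilde y(0)=\nabla y(0)$ has law $N(0,\lambda_2I)$. Substituting $y(0)=u+b\sqrt x$ gives
$$x^{-1/2}P(0<|B^*|\le x)=E\int_0^\infty\phi(u+b\sqrt x)\,1\{|B^*|\le x\}\,db.$$
For fixed $\tilde y$ and $b$, the function $z\mapsto(y(\sqrt x\,z)-u)/\sqrt x$ converges locally uniformly to $b+g\cdot z$. Therefore $|B^*|/x$ tends to $b^2/(2g_1g_2)$ if $g_1,g_2<0$, and to infinity otherwise. Since $M\le K(\tilde M+b\sqrt x)$, inequality (A.2) shows that for small $x$ the integrand vanishes unless $b\le K\tilde M$. By dominated convergence the limit is
$$\phi(u)\,E\big[\sqrt{2g_1g_2};\ g_1,g_2<0\big]=\phi(u)\sqrt{\lambda_2}\,\frac{\Gamma(3/4)^2}{2\pi},$$
which completes the proof. □

### A.4. Proof of Theorem 3.2

*Proof.* We may assume $\epsilon\le1$. We take $t$ large, independently of $R$, and then let $h\to0$. Put $q=e^{-th^2}$, so that $S=\sum_Be^{-t|B|_k}$.

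The vector $(y_\theta(s))_{s\in G_k}$ is nondegenerate by Lemma A.1, and its variances do not depend on $\theta$. The derivative of a Gaussian density with respect to an off-diagonal covariance equals its mixed derivative in the two corresponding variables (Plackett (1954)). Integrating in those variables gives
$$E\,S(y_1)-E\,S(y_0)=\int_0^1\sum_{\{s,s'\}}\Delta(\|s-s'\|)\,w_\theta(s,s')\,d\theta,\tag{A.3}$$
where
$$w_\theta(s,s')=p_{s,s'}\,E\big[\mathcal D_{s,s'}\mid y(s)=y(s')=u\big],$$
$y=y_\theta$, and $p_{s,s'}$ is the density of $(y(s),y(s'))$ at $(u,u)$. Under this conditioning $s$ and $s'$ are closed, so $\omega^{00}$ is the actual configuration. By Lemma 3.2, every nonadjacent pair at distance at most $\epsilon$ contributes a nonnegative term.

*Step 1: adjacent pairs.* By (2.1), $\Delta(h)=O(h^4)$ and $p_{s,s'}\le K/h$. There are at most $2R^2h^{-2}$ adjacent pairs and $|\mathcal D_{s,s'}|\le4$. Their total contribution is $O(R^2h)$.

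*Step 2: a lower bound from close pairs.* Let $r=t^{-1/2}$ and $\theta\in[1/4,3/4]$. Consider pairs with $s\in[1/4,R-1/4]^2$ and $r\le\|s-s'\|\le2r$.

The support of the spectral measure of $y_\theta$ contains a circle centered at the origin. It also contains a point off that circle, since otherwise $C_0=C_1$. No nonzero polynomial of degree at most two vanishes on such a set. Hence the six variables $(y,\nabla y,\nabla^2y)(s)$ are nondegenerate, uniformly for these $\theta$.

Let $\tau$ be the unit vector from $s$ to $s'$, let $\tau^\perp$ be a unit normal to it, and put
$$W=\Big(y(s),\ \frac{y(s')-y(s)}{\|s'-s\|},\ \partial_{\tau^\perp}y(s),\ \nabla^2y(s)\Big).$$
As $r\to0$, the second coordinate approaches $\partial_\tau y(s)$ in $L^2$, uniformly in $\theta$ and $\tau$. So for small $r$ the vector $W$ is uniformly nondegenerate, and its density is bounded below on any fixed bounded set.

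Define the seminorm
$$\mathrm{osc}(f)=\sup_{\|z-s\|\le20r}\|\nabla^2f(z)-\nabla^2f(s)\|.$$
By dominated convergence, $E\,\mathrm{osc}(y)^2\to0$ as $r\to0$. In the regression $y=\tilde y+\sum W_ig_i$, the Cauchy–Schwarz inequality gives $\mathrm{osc}(g_i)\le K(E\,\mathrm{osc}(y)^2)^{1/2}$, and then $E\,\mathrm{osc}(\tilde y)\to0$ as well. Thus, for small $r$, we have $P(\mathrm{osc}(y)\le1/4\mid W)\ge1/2$ for $W$ in any fixed bounded set. Let
$$\mathcal E=\big\{|\partial_{\tau^\perp}y(s)|\le r,\ \ \|\nabla^2y(s)+I\|\le1/4,\ \ \mathrm{osc}(y)\le1/4\big\}.$$
Integrating the density of $W$ with its first two coordinates fixed at $(u,0)$, we obtain
$$p_{s,s'}\,P\big(\mathcal E\mid y(s)=y(s')=u\big)\ge\frac{cr}{\|s-s'\|}\ge c.\tag{A.4}$$

Suppose that $\mathcal E$ occurs, that $y(s)=y(s')=u$, and that $h\le r/100$. On the disc of radius $20r$ about $s$, the eigenvalues of $\nabla^2y$ lie in $[-3/2,-1/2]$. By Rolle's theorem $|\partial_\tau y(s)|\le3r$, so on this disc
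$$y(z)\le u+4r\|z-s\|-\|z-s\|^2/4.$$
In particular $y\le u$ on the annulus $16r\le\|z-s\|\le20r$. At the midpoint of $s$ and $s'$ we have $y\ge u+r^2/16$. Therefore $y$ has an interior maximizer $z^*$ in the disc, and there
$$y(z)\ge u+r^2/16-\tfrac34\|z-z^*\|^2,\qquad\|\nabla y(z)\|\ge\tfrac12\|z-z^*\|.$$

The first inequality shows that all sites in $z^*+[-6h,6h]^2$ are open. By the second, at any other site within $16r$ of $s$ some partial derivative exceeds $2h$ in absolute value, so some neighbor is strictly higher. Strictly ascending paths from $s$ and from $s'$ cannot enter the annulus, and must therefore reach this small square. Hence $s$ and $s'$ are adjacent to a common grid cluster. It is surrounded by the annulus, so its size is at most $(33r)^2=1089/t$.

Thus $T\ge e^{-1089}$ on $\mathcal E$. Lemma 3.2 and (A.4) give $w_\theta(s,s')\ge ct^2h^4$. There are at least $cR^2r^2h^{-4}$ pairs of the kind considered. Their contribution to (A.3) is at least
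$$cR^2\,t\min_{[r,2r]}\Delta.$$

*Step 3: an upper bound for distant pairs.* Let $\|s-s'\|>\epsilon$ and $y(s)=y(s')=u$. Take for $U$ the two discs of radius $2$ about $s$ and $s'$.

Let $J_s$ be the indicator that $|\partial_iy(s)|\le2Mh$ in every free direction at $s$. We claim that $I_s\le J_s$. Suppose, for instance, that direction $1$ is free and $\partial_1y(s)>2Mh$. Then $y$ increases in the first coordinate on $s+[-h,h]^2$. So $s-he_1$ is closed, $s+he_1$ is open, and any open site $s\pm he_2$ is joined to $s+he_1$ through $s\pm he_2+he_1$. Hence $I_s=0$. The other cases are symmetric.

Put $\eta=t^{-1/4}$. Let $\mathcal T$ be the event that some grid cluster of size less than $\eta^2/4$ is adjacent to both $s$ and $s'$. Since $1-q\le th^2$, Lemma 3.2 gives
$$0\le\mathcal D_{s,s'}\le4\big(th^{d(s)}+J_s\big)\big(th^{d(s')}+J_{s'}\big)\big(e^{-\sqrt t/4}+1_{\mathcal T}\big).\tag{A.5}$$

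Let $N=4n+8$ and $\rho=\epsilon/(4N+4)$, and assume $4h\le2\eta\le\rho$. The square $Q=s+[-\epsilon/2,\epsilon/2]^2$ is more than $\epsilon/4$ away from $s'$. On $\mathcal T$, the small cluster contains a path that starts next to $s$ and leaves $Q$. There are four possible sides of first exit, and by symmetry we treat the right side.

For $j=1,\dots,N$, fix a vertical grid line $\ell_j$ with abscissa within $h$ of $s_1+2j\rho$. These lines are at least $\rho$ from each other, from $s$, and from the vertical sides of $D_R$. The path meets each $\ell_j\cap Q$ at a site $p_j$. By Lemma A.3, one of the following holds for each $j$.

- The site $p_j$ is within $2\eta$ of a horizontal side of $D_R$. The point $z_j$ where $\ell_j$ meets that side is then within $2\eta$ of $Q$ and satisfies $|y(z_j)-u|\le4M\eta$. There are at most two choices of $z_j$.
- Otherwise, let $z_j$ be the point nearest to $p_j$ in a fixed $\eta$-net of $\ell_j\cap Q$. Then $|y(z_j)-u|\le3M\eta$ and $|\partial_1y(z_j)|\le6M\eta$. There are at most $2/\eta$ choices of $z_j$.

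For every choice, the points $s,s',z_1,\dots,z_N$ are at mutual distances at least $\rho$. Lemmas A.1 and A.2 therefore apply, with constants independent of $s,s',R,h,t$ and $\theta$.

Expand (A.5) and take a union bound over the choices. In Lemma A.2, the indicators $J_s$ and $J_{s'}$ supply the factors $Kh^{d(s)}$ and $Kh^{d(s')}$. Each line supplies a factor at most $K(2\eta+2\eta^{-1}\eta^2)\le K\eta$. Thus
$$w_\theta(s,s')\le K_n\,t^2h^{d(s)+d(s')}\big(e^{-\sqrt t/4}+\eta^N\big)\le K_n\,h^{d(s)+d(s')}\,t^{-n}.$$
By (A.1) and $|\Delta|\le2$, the distant pairs contribute at most $K_nR^4t^{-n}$ in absolute value.

Combine the three steps in (A.3), drop the remaining nonnegative terms, and let $k\to\infty$ using Lemma 3.1(2). This gives (3.1). □

### A.5. Proof of Theorem 3.5

*Proof.* For a closed set $Z\subset D$ define
$$H(Z)=\sum_B(1-|B|)^2-|Z|^2,$$
summed over the $\delta$-clusters of $D\setminus Z$. This functional is bounded, and it vanishes when there is exactly one $\delta$-cluster. Otherwise, the disjoint open $\delta/2$-neighborhoods of the $\delta$-clusters cannot cover the connected set $D$. Then $Z$ contains the part of $D$ in an open disc of radius $\delta/2$ centered in $D$. Consequently,
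$$H(Z)\ne0\ \Longrightarrow\ Z\text{ contains a closed square of side }\delta/4.\tag{A.6}$$

From now on let $Z=\{s\in D:y(s)\le u\}$, and write $E_i$ for expectation when $y=y_i$. By the hypothesis and (2.2), for $u\le u_0$,
$$E_1|Z|^2-E_0|Z|^2=E_0H(Z)-E_1H(Z).\tag{A.7}$$

*Step 1: a uniqueness statement.* Suppose that for some $\gamma\in(-1,1)$,
$$E_1H(Z)-E_0H(Z)=O\big(e^{-u^2/(1+\gamma)}\big),\qquad u\to-\infty.\tag{A.8}$$
We claim that $\max(C_0,\gamma)=\max(C_1,\gamma)$ on $[0,\sqrt2]$.

Let $\varrho$ be the distance between two independent uniform points of $D$, and put $G(v)=P(C_1(\varrho)>v)-P(C_0(\varrho)>v)$. By Plackett's identity, the left side of (A.7) equals
$$\int_{-1}^1\frac{G(v)}{2\pi\sqrt{1-v^2}}\,e^{-u^2/(1+v)}\,dv.$$
The part over $v\le\gamma$ is of the order in (A.8). In the remaining part substitute $x=1/(1+v)-1/2$, and put $a=1/(1+\gamma)-1/2$. We obtain an integrable function $f$, equal to $G(v)$ times a positive factor, such that
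$$\Phi(z)=\int_0^af(x)e^{z(a-x)}\,dx$$
is bounded on the positive real axis. The function $\Phi$ is entire of exponential type, is bounded for $\mathrm{Re}\,z\le0$, and tends to $0$ along the negative real axis. The Phragmén–Lindelöf principle in the two right quadrants and Liouville's theorem give $\Phi=0$. Hence $G=0$ almost everywhere on $(\gamma,1)$. Both covariances are continuous and nonincreasing, and $\varrho$ has a positive density on $(0,\sqrt2)$, so the claim follows.

*Step 2: proof of (1).* By the Borell–TIS inequality (Adler and Taylor (2007), Theorem 2.1.1), a continuous centered Gaussian process $X$ on a compact set, with variances at most $\sigma^2$, satisfies
$$P(\inf X\le u)\le\exp\big(-(|u|-K)^2/(2\sigma^2)\big)\tag{A.9}$$
for all sufficiently negative $u$. By (A.6), $H(Z)\ne0$ forces $Z$ to contain two points $s,s'$ at distance $\delta/4$. Apply (A.9) to $(y(s)+y(s'))/2$, indexed by such pairs. Its variance is $(1+C_i(\delta/4))/2$. This proves (A.8) whenever $\max_iC_i(\delta/4)<\gamma<1$. By Step 1 the covariances agree near $0$.

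*Step 3: proof of (2).* Let $[0,\rho]$ be the largest initial interval of $[0,\sqrt2]$ on which the covariances agree. Then $\rho>0$. Suppose that $\rho<\sqrt2$, and let $v_*=C_0(\rho)=C_1(\rho)$. It suffices to prove (A.8) for some $\gamma<v_*$, since Step 1 then extends the agreement beyond $\rho$.

Let $C$ be either covariance. If $a,b\in(0,\sqrt2]$, $r\in[0,\sqrt2]$ and $a+b>r$, then
$$C(a)+C(b)<1+C(r).\tag{A.10}$$
This is clear if $a\ge r$. If $a<r$, convexity gives $C(a)+C(r-a)\le1+C(r)$, which suffices when $C(b)<C(r-a)$. If instead $C(b)=C(r-a)$, then $C$ is constant on $[r-a,\sqrt2]$, and (A.10) follows from $C(a)<1$.

Consider triples $s,s',z\in D$ with $z$ at least $\delta/8$ from the segment $[s,s']$, and put $Y=(y(s)+y(s'))/2$. By (A.10) and compactness, there is $\zeta\in(0,1]$ such that $\mathrm{Var}\,Y-\mathrm{Cov}(Y,y(z))\ge\zeta$ for all these triples and both fields. The convex combination $X=Y+\frac\zeta4(y(z)-Y)$ therefore satisfies
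$$\mathrm{Var}\,X\le\mathrm{Var}\,Y-\frac{\zeta^2}{2}+\frac{\zeta^2}{4}=\frac{1+C(\|s-s'\|)}2-\frac{\zeta^2}4.$$
Choose $\epsilon\in(0,\rho)$ with $C_0(\rho-\epsilon)\le v_*+\zeta^2/4$. If $\|s-s'\|\ge\rho-\epsilon$, then $\mathrm{Var}\,X\le(1+v_*-\zeta^2/4)/2$.

Let $\mathcal A$ be the event that $Z$ contains both a closed square of side $\delta/4$ and two points at distance at least $\rho-\epsilon$. Such a square has a point at least $\delta/8$ from any given line. So on $\mathcal A$ we have $X\le u$ for one of these triples with $\|s-s'\|\ge\rho-\epsilon$. By (A.9), for both fields,
$$P(\mathcal A)=O\big(e^{-u^2/(1+\gamma)}\big),\qquad\gamma=v_*-\zeta^2/8\in(-1,v_*).\tag{A.11}$$

Finally, divide $D$ into closed squares $Q_1,\dots,Q_m$ of diameter at most $\epsilon/2$. For $I\subset\{1,\dots,m\}$, put $Q_I=\bigcup_{i\in I}Q_i$ and
$$H_I=\sum_{J\subset I}(-1)^{\mathrm{card}(I\setminus J)}H(Z\cap Q_J).$$
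By inclusion–exclusion, $H(Z)=\sum_IH_I$. Each $H_I$ is bounded and depends only on the field on $Q_I$.

If $Q_I$ has diameter at most $\rho$, the two fields have the same law on $Q_I$, so $E_0H_I=E_1H_I$. Suppose instead that its diameter exceeds $\rho$ and that $H_I\ne0$. Then $Z$ meets every $Q_i$ with $i\in I$, since otherwise the terms cancel in pairs. Hence $Z$ has two points at distance at least $\rho-\epsilon$. By (A.6) it also contains a square of side $\delta/4$, so $\mathcal A$ occurs. Summing over the finitely many sets $I$ and using (A.11), we obtain (A.8) with $\gamma<v_*$, as desired. □

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer, New York.

Aizenman, M. and Barsky, D. J. (1987). Sharpness of the phase transition in percolation models. *Comm. Math. Phys.* **108** 489–526.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley, Hoboken.

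Beliaev, D., McAuley, M. and Muirhead, S. (2023). A covariance formula for the number of excursion set components of Gaussian fields and applications. arXiv:2303.07823.

Beliaev, D., Muirhead, S. and Rivera, A. (2020). A covariance formula for topological events of smooth Gaussian fields. *Ann. Probab.* **48** 2845–2893.

Beliaev, D. and Wigman, I. (2018). Volume distribution of nodal domains of random band-limited functions. *Probab. Theory Related Fields* **172** 453–492.

Biermé, H., Di Bernardino, E., Duval, C. and Estrade, A. (2019). Lipschitz–Killing curvatures of excursion sets for two-dimensional random fields. *Electron. J. Stat.* **13** 536–581.

Chen, Z. and Wang, S. (2019). Distributional properties and estimation in spatial image clustering. *Electron. J. Stat.* **13** 4367–4390.

Cheng, D. and Ginos, J. (2026). Cluster size distributions of discrete random fields. arXiv:2601.14586.

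Cheng, D., He, Z. and Shi, H. (2026). Distributions for the extent and mass of high excursion clusters of smooth Gaussian random fields. arXiv:2612.00704.

Grimmett, G. (2006). *The Random-Cluster Model*. Springer, Berlin.

Nazarov, F. and Sodin, M. (2016). Asymptotic laws for the spatial distribution and the number of connected components of zero sets of Gaussian random functions. *Zh. Mat. Fiz. Anal. Geom.* **12** 205–278.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41** 351–360.

Rodriguez-Iturbe, I., Chen, Z., Staver, A. C. and Levin, S. A. (2019). Tree clusters in savannas result from islands of soil moisture. *PNAS* **116** 6679–6683.

Scanlon, T. M., Caylor, K. K., Levin, S. A. and Rodriguez-Iturbe, I. (2007). Positive feedbacks promote power-law clustering of Kalahari vegetation. *Nature* **449** 209–212.

Simon, B. (1999). A new approach to inverse spectral theory, I. Fundamental formalism. *Ann. of Math.* **150** 1029–1057.

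Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41** 463–501.

Staver, A. C., Asner, G. P., Rodriguez-Iturbe, I., Levin, S. A. and Smit, I. (2019). Spatial patterning among savanna trees in high-resolution, spatially extensive data. *PNAS* **116** 10681–10685.

Van Vleck, J. H. and Middleton, D. (1966). The spectrum of clipped noise. *Proc. IEEE* **54** 2–19.
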